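# When invariance implies a causal order

Claude

*Autonomous unpublished manuscript*

**Contents**

Introduction
1. Experiments without a causal model
2. The converse for general variables
3. The converse for linear Gaussian models
4. The converse for finitely many outcomes

Bibliography
Appendices

## Introduction

We tend to call a prediction causal when it keeps working after we have interfered with the rest of the system. This idea, known as *autonomy*, goes back to Haavelmo [1944], and Peters, Bühlmann, and Meinshausen [2016] turned it into a method of inference. It is now often used as a working definition of causation, for learned features as well as for measured variables [Arjovsky et al., 2019].

The theory behind it runs in one direction. One assumes an acyclic structural equation model with independent noise, and deduces that the law of a variable given its parents is unchanged by interventions elsewhere. This is Theorem 4.1 of the essay *New advances in causal inference* [Part III Essay, 2016], whose Section 4 goes on to compare the two frameworks. Here we ask about the converse. Suppose we have only a family of experiments and some predictions which are invariant across them, with no graph, no noise variables and no notion of time. Must there be an acyclic structural equation model behind the experiments?

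We show that there must, provided the experiments are varied enough. We treat three settings.

- **General variables.** Take responses $Y_j$ and predictors $Z_j$, where $Y_j$ is never determined by $Z_j$. Suppose each conditional law $Y_j\mid Z_j$ can be set freely without disturbing the others, and that tossing a coin between two settings is the same as using their average. If the $Z_j$ are subsets of the responses, the experiments come from an acyclic model with those parent sets (Theorem 2.2). For arbitrary features this is false. Our main result (Theorem 2.3) is that a causal order is forced once the experiments can also produce every law close to a reference law. The order is unique, although which response comes next may depend on earlier values. For smooth features of full rank it is fixed.
- **Linear Gaussian models.** Here no responses or predictors are specified, and the coin toss is not needed. Suppose the experiments produce every covariance matrix, and that each mechanism is fully described by its invariant regressions. Then the system is an acyclic linear model in a suitable basis (Theorem 3.2).
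- **Finitely many outcomes.** The analogous two assumptions force the invariant predictions to be arranged along a tree. Adding the coin toss makes the tree a structural equation model (Theorem 4.1).

These are statements about populations under a wide class of interventions. We make no claims about finite samples.

The earlier results we know of which pass from invariance to causes begin inside a causal model and identify part of it [Peters et al., 2016; Gu et al., 2024; Montagna and Locatello, 2026; Patel, 2026]. Axiomatic treatments either add acyclicity as a separate axiom [Halpern, 2000] or allow cycles [Park et al., 2023; Sadeghi and Soo, 2023]. Gelman and Speed [1993] ask which conditionals of given variables determine a joint law. The closest work is that of Witsenhausen [1971]. Our notion of order is a version of his, and he showed that having a well-defined outcome under every intervention does *not* imply that an order exists. To our knowledge, the existence of an order among arbitrary features has not previously been derived from invariance.

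Section 1 sets out the assumptions and recalls Witsenhausen's obstruction. Sections 2, 3 and 4 treat the three settings in turn, with two longer arguments deferred to the appendices.

## Section 1: Experiments without a causal model

We first describe a family of experiments without referring to a graph (Section 1.1). We then define a causal order and check that it yields a structural equation model (Section 1.2). Section 1.3 gives an example with no such order.

### 1.1 Rules and three assumptions

Let $(\Omega,\mathcal A,\mu)$ be a probability space. Densities and expectations are taken with respect to $\mu$ unless a subscript says otherwise, and null sets are ignored. For $j=1,\dots,m$, let $Y_j$ and $Z_j$ be random vectors, and write

$$\mathcal F_j=\sigma(Z_j),\qquad \mathcal G_j=\sigma(Y_j,Z_j).$$

Throughout Sections 1 and 2 we assume that the pairs are *non-degenerate*: almost surely, the law of $Y_j$ given $Z_j$ is not a point mass.

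A *rule* for $j$ is a $\mathcal G_j$-measurable $k_j\ge0$ with $\mathbb E[k_j\mid\mathcal F_j]=1$. It is a conditional density for $Y_j$ given $Z_j$, relative to the conditional law under $\mu$. A density $f$ *has rule* $k_j$ if

$$\mathbb E[f\mid\mathcal G_j]=k_j\,\mathbb E[f\mid\mathcal F_j].\tag{1.1}$$

A *family of experiments* assigns a density $f_{e,k}$ to every tuple of rules $k=(k_1,\dots,k_m)$ and every $e$ in a non-empty set $\mathcal E$ of environments. The environment stands for whatever else may vary. We consider three assumptions.

- **(A1) Invariance.** For every $j$, the density $f_{e,k}$ has rule $k_j$, whatever the environment and the other rules.
- **(A2) Randomization.** The map $k_j\mapsto f_{e,k}$ preserves convex combinations.
- **(A3) Local richness.** For some $\delta\in(0,1)$, every density $f$ with $\|f-1\|_\infty<\delta$ equals some $f_{e,k}$.

Assumption (A2) says that choosing between two rules by an independent coin toss is the same experiment as using the averaged rule. All three assumptions are symmetric in the indices.

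### 1.2 Causal orders

A *causal order* is a random total order $\prec$ on $\{1,\dots,m\}$ such that, for $i\neq j$,

(i) the event $\{i\prec j\}$ belongs to $\mathcal F_i\cap\mathcal F_j$, and

(ii) $g\,1\{i\prec j\}$ is $\mathcal F_j$-measurable whenever $g$ is $\mathcal G_i$-measurable.

Thus when $i$ comes before $j$, both $Y_i$ and $Z_i$ can be read off from $Z_j$. Let $\pi_r$ be the $r$-th index in the order, and put $L_r=(\pi_r,Z_{\pi_r})$ and $W_r=Y_{\pi_r}$.

In an ordinary structural equation model we may take $Y_j=X_j$, and let $Z_j$ consist of the predecessors of $X_j$ in a topological ordering. The order can also be truly random, as when a binary $X_1$ decides which of $X_2$ and $X_3$ is generated first.

**Proposition 1.1.** *Suppose a causal order exists, and let $q$ be a density all of whose rules equal $1$. Then for any rules $k$, the product $q\prod_jk_j$ is a density with rules $k$. Under it, $L_1,W_1,\dots,L_m,W_m$ are generated by an acyclic structural equation model with independent noise. The equations for the $W_r$ depend only on $k$, and those for the $L_r$ only on $q$. Moreover, every strictly positive density has this form.*

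*Proof.* Put $\mathcal F^r=\sigma(L_r)$ and $\mathcal G^r=\sigma(L_r,W_r)$, with $\mathcal G^0$ trivial and $\mathcal F^{m+1}=\mathcal A$. By (i), $\{\pi_r=j\}\in\mathcal F_j$. On this event, conditioning on $\mathcal F^r$ or $\mathcal G^r$ is therefore the same as conditioning on $\mathcal F_j$ or $\mathcal G_j$. If $g$ is $\mathcal G^r$-measurable, then

$$g\,1\{\pi_{r+1}=j\}=\sum_{i\ne j}\big(g\,1\{\pi_r=i\}\big)\,1\{i\prec j\}\,1\{\pi_{r+1}=j\}$$

is $\mathcal F_j$-measurable by (ii). Hence $\mathcal G^r\subseteq\mathcal F^{r+1}$.

The function $\kappa_r=k_{\pi_r}$ is $\mathcal G^r$-measurable, and $\mathbb E_q[\kappa_r\mid\mathcal F^r]=1$. Integrating out the factors from the last to the first gives

$$\mathbb E_q\Big[\prod_jk_j\,\Big|\,\mathcal F^{r+1}\Big]=\mathbb E_q\Big[\prod_jk_j\,\Big|\,\mathcal G^{r}\Big]=\kappa_1\cdots\kappa_r.\tag{1.2}$$

So $q\prod_j k_j$ is a density. The law of $L_{r+1}$ given the past is the same as under $q$, while that of $W_r$ given the past is multiplied by $\kappa_r$. In particular the rules are the $k_j$. Writing each conditional law as a function of the past and an independent uniform variable gives the structural equations.

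Finally, let $f>0$ have rules $k$. The same computation under $f$, with $1/k_j$ in place of $k_j$, shows that $f/\prod_jk_j$ is a density whose rules equal $1$. $\square$

Taking $\mathcal E$ to be the set of all such $q$, a causal order therefore gives a family satisfying (A1)–(A3).

### 1.3 Invariance without an order

The following system is due to Witsenhausen [1971]; see also Baumeler and Wolf [2016]. Let $X$ be uniform on $\{0,1\}^3$ under $\mu$. With indices modulo 3, take

$$Y_j=X_j,\qquad Z_j=X_{j+1}(1-X_{j+2}),\qquad P_k(x)=\prod_{j=1}^3k_j\big(x_j\mid Z_j(x)\big),\tag{1.3}$$

where the rules are written as conditional probabilities.

If $x_1=0$ then $Z_3=0$, and if $x_1=1$ then $Z_2=0$. In either case $k_2k_3$ sums to one over $(x_2,x_3)$. The only term with $Z_1=1$ is $k_2(1\mid0)k_3(0\mid0)$, which does not involve $x_1$. So $P_k$ is a probability law with rule $k_1$, and by symmetry (A1) holds. Assumption (A2) is clear.

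There is no causal order. As $\mathcal F_i\cap\mathcal F_j$ is trivial, it would be constant, making some $X_i$ a function of some $Z_j$. But every coordinate takes both values on $\{Z_j=0\}$.

Thus (A1) and (A2) do not suffice. Neither do (A1) and (A3). To see this, let $\mathcal E$ be the set of all positive laws, and let the experiment $(e,k)$ produce $e$ if $e$ has rules $k$, and $P_k$ otherwise.

## Section 2: The converse for general variables

In Section 2.1 we show that (A1) and (A2) determine the effect of changing a rule. This settles the case where the predictors are sets of variables (Section 2.2). In Section 2.3 we add (A3) and treat arbitrary features.

### 2.1 The effect of an intervention

Let $H_j$ be the space of bounded $\mathcal G_j$-measurable $v$ with $\mathbb E[v\mid\mathcal F_j]=0$. We call its elements *residuals*. Call $C\in\mathcal G_j$ *thin* if $\mu(C\mid\mathcal F_j)\le1-\eta$ for some constant $\eta>0$. For thin $C$, the residual

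$$u_C=\frac{1_{C^c}}{\mu(C^c\mid\mathcal F_j)}-1$$

equals $-1$ on $C$ and is non-negative off $C$.

Countably many thin sets cover $\Omega$. Indeed, take the sets

$$\{Y_j\in B\}\cap\{\mu(Y_j\in B\mid\mathcal F_j)\le1-1/l\},$$

for $B$ in a countable base of open sets and $l\in\mathbb N$. At a point outside all of them, the conditional law of $Y_j$ is a point mass. Using the residuals $u_C$, we deduce that for any random variable $\xi$,

$$\xi v=0\text{ for all }v\in H_j\quad\Longrightarrow\quad\xi=0.\tag{2.1}$$

**Proposition 2.1.** *Under (A1) and (A2), we have $f_{e,k}=f_{e,1}\prod_jk_j$.*

*Proof.* Fix $e$ and all the rules except the $j$-th, and write $f(k)$ for the density when the $j$-th rule is $k$. It suffices to show that $f(k)=kf(1)$.

By (A2), there is a linear map $T:H_j\to L^1$ such that $f(1+v)=f(1)+Tv$ for every residual $v\ge-1$. Let $C$ be thin. By (1.1), $f(1+u_C)$ vanishes on $C$, and so $Tu_C=-f(1)$ on $C$.

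Now suppose that $v\in H_j$ satisfies $v\ge c$ on $C$, for a constant $c$. For small $\epsilon>0$, the residual $u_C+\epsilon(v+cu_C)$ is at least $-1$ everywhere. The corresponding density is non-negative, and on $C$ it equals $\epsilon\,(Tv-cf(1))$. Hence $Tv\ge cf(1)$ on $C$.

For a general $v\in H_j$, apply this to the thin sets $C\cap\{v\ge c\}$, with $c$ rational and $C$ in the countable cover. This gives $Tv\ge vf(1)$, and replacing $v$ by $-v$ gives equality. The claim follows for bounded $k$.

For unbounded $k$, put $\tilde k=(1+k)/2$. The assumptions still hold if we replace $\mu$ by the equivalent law $\tilde k\mu$. The old rule $1$ then becomes the bounded rule $1/\tilde k$. The bounded case gives $f(1)=f(\tilde k)/\tilde k$, and so $f(k)=2f(\tilde k)-f(1)=kf(1)$. $\square$

This is the g-formula of Robins [1986], obtained here before any order is available.

### 2.2 Invariant sets

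The next result is a direct converse to Theorem 4.1 of the essay. It does not need (A3), and it allows sparse graphs.

**Theorem 2.2.** *Suppose $X_1,\dots,X_m$ generate $\mathcal A$, and are independent and non-constant under the reference law $\mu$. Let $Y_j=X_j$ and $Z_j=X_{S_j}$, where $j\notin S_j$. Then a family satisfying (A1) and (A2) exists if and only if the graph with $\mathrm{pa}(j)=S_j$ is acyclic. In that case $f_{e,k}=\prod_jk_j$, which is the law of a structural equation model on this graph with independent noise.*

*Proof.* Choose sets $A_j$ with $0<\mu(X_j\in A_j)<1$, and suppose there is a directed cycle. Along each of its edges $i\to j$ but one, use a rule under which $X_j\in A_j$ exactly when $X_i\in A_i$. Along the remaining edge, use a rule under which $X_j\in A_j$ exactly when $X_i\notin A_i$. No law has all these rules, which contradicts (A1).

Next, apply Proposition 2.1 to the rules $1\{X_j\in B_j\}/\mu(X_j\in B_j)$. It shows that $f_{e,1}$ has average $1$ over every rectangle of positive measure, so $f_{e,1}=1$. Conversely, on an acyclic graph $\prod_jk_j$ is the law obtained by drawing the variables in a topological order, and it satisfies (A1) and (A2). $\square$

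### 2.3 Invariant features

For general features there is no graph in which to look for a cycle, and (1.3) shows that an order can fail to exist. Local richness removes this obstruction.

**Theorem 2.3.** *Let the pairs $(Y_j,Z_j)$ be non-degenerate. A family of experiments satisfying (A1)–(A3) exists if and only if a causal order exists. The order is then unique, and every such family is generated by the structural equation model of Proposition 1.1, with $q=f_{e,1}$.*

*If such a family has a single environment, then each $L_r$ is a function of $W_1,\dots,W_{r-1}$, and $W_1,\dots,W_m$ generate $\mathcal A$.*

It is well known that residuals from different stages of a sequential model are uncorrelated under every law [van der Laan and Robins, 2003]. The proof rests on the following converse. We write $\mathbb E_j$ for $\mathbb E[\,\cdot\mid\mathcal F_j]$.

**Lemma 2.4.** *Let $i\ne j$. Suppose that, for all $v\in H_i$, all $w\in H_j$ and all densities $f$ with $\|f-1\|_\infty<\delta$,*

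$$\mathbb E_f\big[(v-\mathbb E_f[v\mid\mathcal F_i])\,(w-\mathbb E_f[w\mid\mathcal F_j])\big]=0.\tag{2.2}$$

*Then $\Omega$ is covered by two events $B_{ij}$ and $B_{ji}$ with the following property. For bounded $\mathcal G_i$-measurable $g$, the product $g1_{B_{ij}}$ is $\mathcal F_j$-measurable, and the same holds with $i$ and $j$ exchanged.*

*Proof.* Taking $f=1$ gives $\mathbb E[vw]=0$. Now take $f=1+\epsilon s$, with $s$ bounded and of mean zero. Uniformly on $\Omega$ we have $\mathbb E_f[v\mid\mathcal F_i]=\epsilon\,\mathbb E_i[sv]+O(\epsilon^2)$, and similarly for $w$. The term of order $\epsilon$ in (2.2) gives

$$0=\mathbb E\big[svw-w\,\mathbb E_i[sv]-v\,\mathbb E_j[sw]\big]=\mathbb E\big[s\,(vw-v\,\mathbb E_iw-w\,\mathbb E_jv)\big].$$

The last bracket is bounded and has mean zero, so we may take $s$ equal to it. This yields the pointwise identity

$$v\,(w-\mathbb E_iw)=w\,\mathbb E_jv\qquad\text{for all }v\in H_i,\ w\in H_j.\tag{2.3}$$

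Let $h$ be bounded and $\mathcal F_j$-measurable, so that $hw\in H_j$. Comparing (2.3) for $hw$ with $h$ times (2.3) gives $v\,(h\,\mathbb E_iw-\mathbb E_i[hw])=0$. By (2.1),

$$h\,\mathbb E_iw=\mathbb E_i[hw].$$

Hence $h\,1\{\mathbb E_iw\ne0\}$ is $\mathcal F_i$-measurable. Let $B_{ji}\in\mathcal F_i$ be the essential union of the events $\{\mathbb E_iw\neq0\}$ over $w\in H_j$. It is a countable union of them, so $h1_{B_{ji}}$ is $\mathcal F_i$-measurable too.

For $v\in H_i$, the residual $v'=v1_{B_{ji}}$ therefore satisfies $\mathbb E[hv']=0$ for every such $h$. That is, $\mathbb E_jv'=0$. Putting $v'$ into (2.3) and using (2.1), we find that $w=\mathbb E_iw$ on $B_{ji}$. Every bounded $\mathcal G_j$-measurable function has the form $h+w$, so $B_{ji}$ has the required property.

Define $B_{ij}$ symmetrically. Outside both events, (2.3) reads $vw=0$ for all $v$ and $w$. Two applications of (2.1) show that this set is null. $\square$

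*Proof of Theorem 2.3.* One direction is Proposition 1.1. For the other, let $f$ be a density with $\|f-1\|_\infty<\delta$, so that $f=f_{e,k}$ by (A3). Let $\tilde v$ and $\tilde w$ be the two factors in (2.2). For small $\epsilon$, both $k_i(1+\epsilon\tilde v)$ and $k_j(1+\epsilon\tilde w)$ are rules. By Proposition 2.1, $f(1+\epsilon\tilde v)(1+\epsilon\tilde w)$ is then a density. Its integral is $1+\epsilon^2\,\mathbb E_f[\tilde v\tilde w]$, so (2.2) holds.

Declare $i\prec j$ on the event $B_{ij}$ of Lemma 2.4. We claim that there are no cycles. Let

$$D=B_{i_1i_2}\cap B_{i_2i_3}\cap\dots\cap B_{i_ri_1},\qquad r\ge2,$$

and let $g$ be bounded and $\mathcal G_{i_1}$-measurable. Multiplying by the indicators one at a time shows that $g1_D$ is $\mathcal F_{i_1}$-measurable. Taking $g=1$ gives $D\in\mathcal F_{i_1}$. Taking $g=v\in H_{i_1}$ then gives $v1_D=\mathbb E_{i_1}[v1_D]=0$. So $D$ is null by (2.1).

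It follows that $\prec$ is a total order. As $B_{ij}\in\mathcal F_j$ is the complement of $B_{ji}\in\mathcal F_i$, it is a causal order. The same argument applies to an event on which two causal orders disagree about a pair, and so proves uniqueness. Proposition 2.1 identifies the family with that of Proposition 1.1.

Finally, suppose $\mathcal E=\{e\}$. The density $1$ occurs and has rules $1$, so $f_{e,1}=1$. Let $s$ be bounded, of mean zero and $\mathcal F^{r+1}$-measurable. For small $\epsilon$ we have $1+\epsilon s=\prod_jk_j$ for some rules $k$, and (1.2) shows that this is $\mathcal G^r$-measurable. Hence $\mathcal F^{r+1}=\mathcal G^r$ for $0\le r\le m$, and the last claim follows by induction on $r$. $\square$

For smooth representations, the order cannot depend on the outcome.

**Corollary 2.5.** *Let $\Omega\subseteq\mathbb R^p$ be open, with $\mu$ equivalent to Lebesgue measure on $\Omega$. Suppose each $(Y_j,Z_j):\Omega\to\mathbb R\times\mathbb R^{d_j}$ is continuously differentiable, with surjective derivative everywhere. Under (A1)–(A3), the $d_j$ are distinct, and $i\prec j$ exactly when $d_i<d_j$.*

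*Proof.* Each pair has a Lebesgue density, so is non-degenerate. If $\mu(i\prec j)>0$, then $(Y_i,Z_i)$ is a function of $Z_j$ on an event $\{Z_j\in B\}$ of positive measure. Choose a box with local coordinates $(z,t)$, where $z=Z_j$, which meets this event in positive measure. By Fubini's theorem and continuity, $(Y_i,Z_i)$ is constant in $t$ for some $z$. Its derivative there has rank at most $d_j$, so $d_i+1\le d_j$. $\square$

Note that (A3) forces $Z_j$ to contain all earlier responses. It should be read as the information which a rule for $Y_j$ is allowed to use, and a particular rule may use much less.

## Section 3: The converse for linear Gaussian models

So far each mechanism came with one named response and one named predictor, and we assumed (A2). Section 3.1 describes a framework which needs neither. Section 3.2 applies it to Gaussian laws, where the causal variables are themselves part of the conclusion.

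### 3.1 Mechanisms described by their invariants

Fix a model $\mathcal P$ and a class of functions on it, called *predictions*. A *system* is a family of laws $P_\theta\in\mathcal P$ indexed by $\theta\in\Theta_1\times\dots\times\Theta_m$. The $\Theta_j$ are arbitrary sets, and $\theta_j$ is the *setting* of mechanism $j$.

Let $\mathcal I_j$ be the set of all predictions whose value at $P_\theta$ depends only on $\theta_j$. These are the predictions which are invariant under every intervention on the other mechanisms. We call the system

- *rich* if every $P\in\mathcal P$ equals some $P_\theta$, and
- *complete* if any two settings of a mechanism $j$ which agree on $\mathcal I_j$ give the same law, whatever the other settings.

**Lemma 3.1.** *In a rich and complete system,*

$$\text{for any }P^1,\dots,P^m\in\mathcal P,\text{ exactly one }P\in\mathcal P\text{ agrees with }P^j\text{ on }\mathcal I_j\text{ for all }j.\tag{3.1}$$

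*Proof.* Write $P^j=P_{\theta^j}$ and take $\theta=(\theta^1_1,\dots,\theta^m_m)$. If $P_\theta$ and $P_{\theta'}$ both qualify, we can pass from $\theta$ to $\theta'$ one coordinate at a time without changing the law. $\square$

### 3.2 Recovering the structural equations

Let $\mathcal P$ consist of the laws $X\sim N(0,\Sigma)$ on $\mathbb R^p$ with $\Sigma$ positive definite. We identify $y\in\mathbb R^p$ with the feature $y^TX$. A *regression* $\alpha$ consists of a subspace $F_\alpha$ and a vector $y_\alpha\notin F_\alpha$, and we put $G_\alpha=F_\alpha+\mathbb Ry_\alpha$. Its value at $\Sigma$ is the residual $v_\alpha\in y_\alpha+F_\alpha$ which is $\Sigma$-orthogonal to $F_\alpha$, together with the variance $v_\alpha^T\Sigma v_\alpha$. The regressions are our predictions.

**Theorem 3.2.** *A centred Gaussian system is rich and complete if and only if there are a basis $y_1,\dots,y_p$ and labels $\ell(i)\in\{1,\dots,m\}$ with the following property. Under $P_\theta$, the variables $W_i=y_i^TX$ satisfy*

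$$W_i=\sum_{h<i}\gamma_{ih}W_h+\epsilon_i,\qquad\epsilon_i\sim N(0,\sigma_i^2)\text{ independent},\tag{3.2}$$

*where the parameters of equation $i$ depend only on $\theta_{\ell(i)}$, and each mechanism can give its own equations any coefficients and positive variances.*

*Proof.* The parameters in (3.2) are free coordinates on $\mathcal P$ and are values of regressions, which gives the "if" direction. For the converse we use three steps.

**Step 1:** *Residuals of different mechanisms are uncorrelated.* Fix $\Sigma$, with residuals $v_\alpha$. For $c\in(0,\infty)^m$, apply (3.1) to the matrices $c_j\Sigma$. This gives a unique positive definite $\Sigma(c)$ with

$$v_\alpha^T\Sigma(c)z=c_j\,v_\alpha^T\Sigma z\qquad\text{for all }j,\ \alpha\in\mathcal I_j,\ z\in G_\alpha.$$

These equations are linear in the pair $(\Sigma(c),c)$. By uniqueness, $\Sigma(c)$ is additive and positively homogeneous in $c$. So $\Sigma(c)=\sum_lc_lA_l$, where each $A_l$ is positive semi-definite, being a limit of positive definite matrices.

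Taking $z=v_\alpha$ gives $v_\alpha^TA_lv_\alpha=0$, and so $A_lv_\alpha=0$, whenever $\alpha\in\mathcal I_j$ and $l\ne j$. As $\Sigma=\sum_lA_l$, we obtain $v_\alpha^T\Sigma v_\beta=0$ whenever $\alpha$ and $\beta$ belong to different mechanisms. This holds for every $\Sigma$.

**Step 2:** *For such $\alpha$ and $\beta$, either $G_\alpha\subseteq F_\beta$ or $G_\beta\subseteq F_\alpha$.* Suppose not. Then we can choose $v\in(y_\alpha+F_\alpha)\setminus F_\beta$ and $w\in(y_\beta+F_\beta)\setminus F_\alpha$. Each is the residual under some covariance matrix, so by (3.1) both are the residuals under a single $\Sigma$.

Write $\langle\cdot,\cdot\rangle$ for the inner product given by $\Sigma$, and $\Pi_\alpha,\Pi_\beta$ for the orthogonal projections onto $F_\alpha,F_\beta$. For $u\in\mathbb R^p$, perturb the inner product to $\langle x,z\rangle+\epsilon\langle u,x\rangle\langle u,z\rangle$. At $\epsilon=0$, the two residuals have derivatives $-\langle u,v\rangle\Pi_\alpha u$ and $-\langle u,w\rangle\Pi_\beta u$. By Step 1 they remain orthogonal, and differentiating gives

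$$\langle u,v\rangle\,\langle u,w-\Pi_\alpha w\rangle=\langle u,w\rangle\,\langle u,\Pi_\beta v\rangle\qquad\text{for all }u.$$

The linear forms $\langle\cdot,v\rangle$ and $\langle\cdot,w\rangle$ are not proportional. Unique factorization therefore gives $\Pi_\beta v=\lambda v$ and $w-\Pi_\alpha w=\lambda w$ for some $\lambda$. If $\lambda\ne0$ then $v\in F_\beta$, and if $\lambda=0$ then $w\in F_\alpha$. Both are contradictions.

**Step 3:** *Building the basis.* Partially order $\bigcup_j\mathcal I_j$ by setting $\alpha<\beta$ if $G_\alpha\subseteq F_\beta$, and join two regressions by an edge if they are incomparable. By Step 2, each connected component belongs to a single mechanism. An element which is comparable to both ends of an edge lies on the same side of both. The components are therefore totally ordered, say $C_1<\dots<C_r$. There are at most $p$ of them, since $\dim G_\alpha$ increases strictly along a chain.

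Let $E_0=\{0\}$, and let $E_s$ be the span of the $G_\alpha$ with $\alpha\in C_s$. For such $\alpha$ we have $E_{s-1}\subseteq F_\alpha\subset G_\alpha\subseteq E_s$. So the value of $\alpha$ is a function of the conditional law of the features in $E_s$ given those in $E_{s-1}$.

These conditional laws, together with that of $X$ given the features in $E_r$, can be varied independently within $\mathcal P$. Uniqueness in (3.1) thus forces $E_r=\mathbb R^p$, and forces the values on $C_s$ to determine the $s$-th conditional law. That law then depends on a single setting. Any basis adapted to $E_1\subset\dots\subset E_r$ gives (3.2), and richness shows that all parameter values occur. $\square$

## Section 4: The converse for finitely many outcomes

We now apply the framework of Section 3.1 to a finite set of outcomes, which need not be a product. A mechanism may have any number of invariant predictions, and these may constrain one another. Section 4.1 states the result, Sections 4.2 and 4.3 construct the order, and Section 4.4 examines the assumptions.

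### 4.1 Predictions and trees

Let $\Omega$ have $n$ elements, and let $\mathcal P\subset\mathbb R^n$ be the set of strictly positive laws. A *prediction* is a non-constant function

$$\varphi(P)=\frac{a(P)}{b(P)},\qquad a(P)=\mathbb E_P[wh],\quad b(P)=\mathbb E_P[w],\tag{4.1}$$

where $h$ is a real function and $w\ge0$ is a non-zero weight. Its *context* is the set $\{w>0\}$. Taking $w=1_B$ gives the conditional expectation of $h$ given $B$. As $\varphi$ is non-constant, the linear forms $a$ and $b$ are independent, and the context has at least two elements.

A *labelled tree* is a rooted binary tree with leaves $\Omega$, whose internal nodes carry labels in $\{1,\dots,m\}$. We identify a node with the set of leaves beneath it. Following Shafer [1996], we read the tree as a sequence of binary events.

The system is *closed under randomization* if, for any $j$, any settings $\theta_j,\theta_j'$ and any $\lambda\in(0,1)$, there is a setting $\theta''_j$ with

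$$P_{\theta_j'',\theta_{-j}}=\lambda P_{\theta_j,\theta_{-j}}+(1-\lambda)P_{\theta_j',\theta_{-j}}\qquad\text{for all }\theta_{-j}.$$

**Theorem 4.1.** *Consider a rich and complete system on a finite set of outcomes.*

*(i) There is a labelled tree such that, for each $j$ and $\varphi\in\mathcal I_j$, the smallest node containing the context of $\varphi$ has label $j$.*

*(ii) If the system is also closed under randomization, there is a labelled tree in which the branching probability at each node labelled $j$ depends only on $\theta_j$.*

*Conversely, a system as in the conclusion of (ii), in which each mechanism sets its branching probabilities freely in $(0,1)$, is rich, complete and closed under randomization.*

In particular, by (i) some mechanism comes first: every invariant prediction of every other mechanism conditions on the result of the first event. In (ii), attaching an independent uniform noise variable to each node gives an acyclic structural equation model.

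When each mechanism is described by a single prediction, (i) is closely related to the structure of minimally unsatisfiable formulas with one more clause than variables [Aharoni and Linial, 1986; Davydov et al., 1998], and to that of mixed dominating matrices [Fischer et al., 1997]. We borrow from that literature the plan of finding a last event and contracting it, but do not use its results.

### 4.2 Finding a last event

For part (i) we use only property (3.1). Write $P\sim_jQ$ if $P$ and $Q$ agree on $\mathcal I_j$, and call a function *$j$-invariant* if it is constant on the classes of $\sim_j$. The bilinear forms $a(P)b(Q)-a(Q)b(P)$ span a finite-dimensional space. So finitely many predictions suffice to define $\sim_j$, and we fix such a list for each $j$.

For $Q\in\mathbb R^n$, let $A_j(Q)$ be the span of the linear forms $b(Q)a-a(Q)b$ over this list, and let $U_j(Q)$ be their common kernel. Up to the factors $b(Q)^2$, these forms are the differentials of the predictions at $Q$. The class of $P\in\mathcal P$ is $U_j(P)\cap\mathcal P$. Let $d_j$ be the largest dimension of $A_j(Q)$. As minors are homogeneous polynomials in $Q$, it is attained on an open subset of $\mathcal P$.

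Choose a vector $\Psi_j$ of $d_j$ listed predictions whose differentials are independent on a non-empty open set $O_j\subseteq\mathcal P$. By (3.1), the image of $(\Psi_1,\dots,\Psi_m)$ is the product of the separate images, and so has an interior point. Hence $\sum_jd_j\le n-1$. On the other hand, uniqueness in (3.1) gives $\bigcap_jU_j(P)=\mathbb RP$. It follows that for every $P\in\mathcal P$,

$$\dim A_j(P)=d_j\text{ for all }j,\quad\text{and the sum of the }A_j(P)\text{ is direct}.\tag{4.2}$$

The first lemma says that each outcome is controlled by some mechanism.

**Lemma 4.2.** *Let $n\ge2$. For each $\omega\in\Omega$ there are an index $j(\omega)$ and a non-zero linear form $c_\omega$, with non-negative coefficients and not involving $P(\omega)$, such that $t_\omega(P)=P(\omega)/c_\omega(P)$ is $j(\omega)$-invariant.*

*Proof.* This is given in Appendix 1. $\square$

**Lemma 4.3.** *Let $n\ge2$. There are outcomes $\omega\ne\omega'$ and an index $j$ such that $P(\omega)/P(\omega')$ is $j$-invariant.*

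*Proof.* Write $c_\omega(P)=\sum_{\omega'}c_{\omega\omega'}P(\omega')$. Let $D$ be a minimal non-empty set which contains the support of $c_\omega$ for every $\omega\in D$. Then $|D|\ge2$. For $P\in\mathcal P$, the matrix

$$K(\omega,\omega')=\frac{c_{\omega\omega'}P(\omega')}{c_\omega(P)},\qquad\omega,\omega'\in D,$$

is stochastic, and it is irreducible by the minimality of $D$. We have

$$\mathrm d\log t_\omega=\sum_{\omega'\in D}(I-K)(\omega,\omega')\,\mathrm d\log P(\omega').$$

By the Perron–Frobenius theorem, these differentials satisfy exactly one linear relation up to scale, and all of its coefficients are positive.

Now $\mathrm d\log t_\omega\in A_{j(\omega)}(P)$. By (4.2), the terms of the relation which belong to any one mechanism must sum to zero by themselves. So $j(\omega)$ takes a single value $j$ on $D$.

The rows of $I-K$ span all vectors on $D$ with sum zero. Thus for any $\omega,\omega'\in D$, the differential of $\log\big(P(\omega)/P(\omega')\big)$ lies in $A_j(P)$ at every $P$. As the classes of $\sim_j$ are convex, the ratio is $j$-invariant. $\square$

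### 4.3 Constructing the tree

*Proof of Theorem 4.1(i).* We show by induction on $n$ that, for any families of predictions satisfying (3.1), some labelled tree has the stated property for all $j$-invariant predictions. The case $n=1$ is empty.

Take $\omega,\omega'$ and an index $j_0$ from Lemma 4.3. For $\rho\in(0,1)$, let $\mathcal P_\rho$ be the set of $P\in\mathcal P$ with

$$(1-\rho)P(\omega)-\rho P(\omega')=0.\tag{4.3}$$

Merging $\omega$ with $\omega'$ identifies $\mathcal P_\rho$ with the positive laws on $n-1$ outcomes. A prediction restricts either to a constant or to a prediction, whose context is the image of the old context. The restricted families satisfy (3.1), because $\mathcal P_\rho$ is a union of classes of $\sim_{j_0}$.

By induction we obtain a labelled tree for each $\rho$. There are finitely many labelled trees, so one of them serves for two values $\rho_1\ne\rho_2$. In this tree, replace the merged leaf by a node labelled $j_0$ with children $\omega$ and $\omega'$.

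Let $\varphi=a/b$ be a $j$-invariant prediction. If it is non-constant on $\mathcal P_{\rho_1}$ or on $\mathcal P_{\rho_2}$, the smallest node containing its context has label $j$ by induction. Otherwise the span of $a$ and $b$ contains the form in (4.3) for both values of $\rho$. The context is then $\{\omega,\omega'\}$, and $\varphi$ is a function of $P(\omega)/P(\omega')$, so is $j_0$-invariant. By (3.1), a function which is invariant for two different mechanisms is constant. Hence $j=j_0$. $\square$

Part (ii) and its converse are proved in Appendix 2.

### 4.4 The role of the assumptions

Richness cannot be replaced by a local version in Theorem 4.1. Take $P_\theta=(\theta_1,\,1-\theta_1-\theta_2,\,\theta_2)$ with $\theta_j\in(0,1/2)$. This system is complete, is closed under randomization, and reaches an open set of laws. But both mechanisms have an invariant prediction with context $\Omega$, so the root cannot be labelled.

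Completeness cannot be dropped either. Take the last family of Section 1.3, with positive rules, and treat the environment as a fourth mechanism. This system is rich. For $i\ne j$, the contexts $\{Z_i=0\}$ and $\{Z_j=0\}$ overlap and cover $\Omega$, so they cannot both lie below the root. Hence (i) fails.

Finally, (ii) needs randomization. The multinomial logit system $P_\theta\propto(\theta_1,\theta_2,1)$, with $\theta_j>0$, is rich and complete. Yet the probability of every non-trivial event depends on both settings.

We do not know whether (i) has an analogue for infinitely many outcomes. In that setting Theorem 2.3 requires (A2), and one conditional law per mechanism.

## Appendices

### 1 Proof of Lemma 4.2

Let $x_\omega$ be the coordinate form $Q\mapsto Q(\omega)$, and let $H\subset\mathbb R^n$ be its kernel. Call $j$ *transversal* if, for some $Q\in H$, the restrictions to $H$ of the forms in $A_j(Q)$ span a space of dimension $d_j$.

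Suppose that every $j$ is transversal. The condition is the non-vanishing of a polynomial on $H$. So a single $Q\in H$, positive in all its other coordinates, serves for every $j$. Contexts have at least two elements, so all denominators are positive at $Q$.

Restriction to $H$ is injective on $A_j(Q)$, and hence $x_\omega\notin A_j(Q)$. Thus some $u_j\in U_j(Q)$ has $u_j(\omega)=1$. For small $\epsilon>0$, normalizing $Q+\epsilon u_j$ gives a law $P^j\in\mathcal P$ which agrees with $Q$ on the listed predictions of $j$. Let $P$ be the law given by (3.1). Then $Q\in\bigcap_jU_j(P)=\mathbb RP$, which is impossible as $Q\neq 0$ and $Q(\omega)=0$.

So some $j$ is not transversal. Let $H'$ be the open subset of $H$ on which no listed denominator of $j$ vanishes. On $H'$, the differential of $\Psi_j$ has rank less than $d_j$. By Sard's theorem, $\Psi_j(H')$ is a null subset of $\mathbb R^{d_j}$. As $\Psi_j$ is a submersion on $O_j$, almost every $P\in O_j$ satisfies $\Psi_j(P)\notin\Psi_j(H')$.

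For such $P$, the subspace $U_j(P)$ misses $H'$. So $U_j(P)\cap H$ is covered by the kernels of finitely many denominators, and therefore lies in one of them. Consequently there is a denominator $b$ such that

$$b\in A_j(P)+\mathbb Rx_\omega\tag{A.1}$$

for a set of $P$ of positive measure.

For every $P\in\mathcal P$, the right-hand side of (A.1) has dimension $d_j+1$. This follows from (4.2), since the forms in $A_j(P)$ vanish at $P$ and $x_\omega$ does not. Thus (A.1) is equivalent to the vanishing of certain minors, which are polynomials in $P$. It therefore holds on all of $\mathcal P$.

This says that $b$ is a multiple of $x_\omega$ on each $U_j(P)$, so $b(P)/P(\omega)$ is $j$-invariant. We take $j(\omega)=j$, and let $c_\omega$ be $b$ with its $\omega$-term removed. It is non-zero because the context has at least two elements. $\square$

### 2 Proof of Theorem 4.1(ii) and its converse

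We use induction on $n$, the case $n=1$ being empty. By part (i), the root splits $\Omega$ into sets $L$ and $R$, and we may suppose that its label is $1$. Every invariant prediction of another mechanism has its context in $L$ or in $R$.

Collect the values of the listed predictions of the other mechanisms into a vector $\eta=(\eta_L,\eta_R)$. Here $\eta_L$ is a continuous function of $P(\cdot\mid L)$, and $\eta_R$ of $P(\cdot\mid R)$. So $\eta$ ranges over a product of two connected sets. The laws with a given value of $\eta$ form the set

$$V(\eta)=\{\lambda P_L+(1-\lambda)P_R:\ 0<\lambda<1,\ P_L\in V_L(\eta_L),\ P_R\in V_R(\eta_R)\},$$

where $V_L(\eta_L)$ and $V_R(\eta_R)$ are the corresponding sets of positive laws on $L$ and on $R$. All three sets are relative interiors of polytopes. Each vertex of the closure of $V(\eta)$ gives $L$ mass $0$ or $1$.

Fix a value $\eta^0$. For $P\in V(\eta^0)$, let $\tau_\eta P$ be the unique law in $V(\eta)$ with $\tau_\eta P\sim_1P$. The map $\tau_\eta$ is a bijection by (3.1), and it is affine because mechanism 1 can be randomized. It is continuous in $\eta$, since $\tau_\eta P$ is the unique normalized solution of linear equations whose coefficients are continuous in $\eta$. It extends to the closed polytopes, and sends vertices to vertices.

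The mass which the image of a given vertex assigns to $L$ is continuous in $\eta$ and lies in $\{0,1\}$, so it is constant. As $\tau_{\eta^0}$ is the identity, $\tau_\eta$ preserves the mass of $L$. Next, vary $\eta_R$ with $\eta_L$ fixed. The image of a vertex supported on $L$ then moves continuously within a finite set, so it does not move. Arguing likewise for $R$, we get

$$\tau_\eta\big(\lambda P_L+(1-\lambda)P_R\big)=\lambda\,\tau^L_{\eta_L}P_L+(1-\lambda)\,\tau^R_{\eta_R}P_R\tag{A.2}$$

for affine bijections $\tau^L_{\eta_L}$ and $\tau^R_{\eta_R}$.

Thus $P_\theta(L)$ depends only on $\theta_1$. Also $P_\theta(\cdot\mid L)=\tau^L_{\eta_L}\xi$, where $\xi=\xi(\theta_1)$ ranges over $V_L(\eta^0_L)$. We check that the system $\theta\mapsto P_\theta(\cdot\mid L)$ satisfies our assumptions. It is clearly rich.

*Randomization.* For mechanism 1, this holds as $V_L(\eta_L^0)$ is convex and $\tau^L_{\eta_L}$ is affine. The other mechanisms leave the mass of $L$ unchanged, so for them mixing commutes with conditioning on $L$.

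*Completeness.* A mechanism $j\ne1$ enters only through its part of $\eta_L$, which consists of invariant predictions on $L$. For mechanism 1, fix $Q_R\in V_R(\eta^0_R)$. For $\varphi\in\mathcal I_1$, the function $P_L\mapsto\varphi(\tfrac12P_L+\tfrac12Q_R)$ is constant or is a prediction on $L$. By (A.2), its value at $\tau^L_{\eta_L}\xi$ is $\varphi(\tfrac12\xi+\tfrac12Q_R)$, which depends only on $\theta_1$. By (3.1), these values determine $\xi$.

The same holds for $R$. Joining the two trees given by induction under a root labelled $1$ proves (ii).

For the converse, the branching probabilities are predictions and are free coordinates on $\mathcal P$, so the system is rich and complete. Randomization follows from the argument of Kuhn [1953]. Given two settings of mechanism $j$, let $u(B)$ and $u'(B)$ be the products of its branching probabilities along the path to a node $B$, and put $\bar u=\lambda u+(1-\lambda)u'$. At a node labelled $j$, the value of $\bar u$ is the sum of its values at the two children. At any other node it equals its value at each child. So we may give a child $B'$ of a node $B$ labelled $j$ the branching probability $\bar u(B')/\bar u(B)$, and this setting produces the required mixture. $\square$
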